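# The Price of Noise in the Approximation of a Function and its Derivatives by a Neural Network

Claude

*Autonomous unpublished manuscript*

**Abstract**—*We study feedforward networks of hyperbolic tangent neurons in which every weight and every bias is multiplied by an independent noise of unknown law and bounded variance. The number of connections needed to approach a given function is governed by the sum of two terms: the inverse square of a resolution, and the size of a Boolean circuit which tabulates the function. For uniform approximation this holds for every continuous function, up to logarithms in the second term, at any depth, and with constants polynomial in the dimension. The same sum suffices to approach the derivatives, and is then necessary up to a further factor, the depth, in the second term. For functions of $d$ variables with smoothness $r$, we build from examples a noisy network with $W$ connections whose error on the derivatives of order $k$ is $W^{-\min(s,1)/2}+(W\log W)^{-s/d}$, where $s=r-k$. This order is optimal among all networks.*

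**Keywords**—Feedforward neural networks, Robustness with respect to noise, Approximation of derivatives, Redundancy, Boolean circuits, Bell-shaped functions, Implicit function.

## 1. INTRODUCTION

Feedforward networks can approach a smooth function together with its derivatives (Hornik, Stinchcombe, & White, 1990), and Cardaliaguet and Euvrard (1992) showed how to write down such networks from examples. They also made precise the belief that redundancy protects a network: their formula still converges when the output weights are multiplied by independent noises. They observed that this robustness is paid for in precision. However, their hidden weights are exact. Their formulas for the derivatives assume no noise and, beyond two variables, need product units.

In an analog device no weight is exact. We therefore ask how many connections are needed to approach a *given* function and its derivatives when *all* the weights are noisy.

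Several parts of this question have been studied. Boolean functions can be computed reliably with noisy gates (von Neumann, 1956; Pippenger, 1985) and with noisy neurons (Zlokapa et al., 2022). Noise reduces recurrent analog networks to finite automata (Maass & Orponen, 1998). Manita, Peletier, Portegies, Sanders, and Senen-Cerda (2022) proved universal approximation for networks whose connections are deleted at random.

The closest result is due to Yao (2026). For ReLU networks with exact biases, whose connections are deleted with a known probability, Yao shows that uniform accuracy $\varepsilon$ on the unit ball of $W^{r,\infty}$ costs $\varepsilon^{-\max(d/r,2)}$ connections, up to logarithms, at constant or logarithmic depth. In that model a surviving weight is exact. The result concerns the worst function of a class, and it does not cover derivatives or unrestricted depth.

In this paper we give an answer function by function. One might expect to repeat each connection of a noiseless network about $\varepsilon^{-2}$ times. We show that the price of noise is *added* to the complexity of the function instead of multiplying it, and that the relevant complexity is that of Boolean circuits (Theorems 1 to 3). This supports the view of Sarpeshkar (1998) that efficient noisy computation mixes analog and digital parts. We then find the exact order of approximation for every class of finite smoothness and every derivative (Theorem 4). The proofs are in the appendix.

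## 2. NOISY NETWORKS: DEFINITIONS

### 2.1. Definition and Examples

We work on the cube $Q=[1/2,1]^d$, with the norms
$$\|f\|_k=\max_{|\alpha|\le k}\ \sup_Q|\partial^\alpha f|.$$
The cube avoids the coordinate hyperplanes, on which a multiplicative noise degenerates.

A *network* is a finite directed acyclic graph without multiple edges. Its sources carry $x_1,\dots,x_d$ and the constant $1$. Every other vertex $v$ is a neuron, with potential
$$V_v=\sum_{e\text{ entering }v} w_e\,\zeta_e\,y_e .$$
Here $w_e$ is a real weight, $\zeta_e$ is a random multiplier, and $y_e$ is the state at the origin of the connection $e$. The state of a hidden neuron is $\tanh V_v$. The output $F(x)$ is the potential of the last neuron.

The *size* is the number of connections, biases included. The *depth* is the length of the longest path. The multipliers are drawn once, after the network has been designed, so $F$ is a random smooth function.

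DEFINITION. *Fix $\sigma>0$, which may be large. A noise is admissible if the $\zeta_e$ are independent, with mean $1$ and variance at most $\sigma^2$. A network approaches $f$ within $\varepsilon$ in $C^k$, under a given noise, if*
$$P(\|F-f\|_k\le\varepsilon)\ge 3/4 .$$
*It does so robustly if this holds under every admissible noise.*

Examples.

1. *Gaussian noise.* Every $\zeta_e$ has the law $N(1,\sigma^2)$. All our lower bounds hold for this single noise.
2. *Random deletion.* The multiplier is $1/p$ with probability $p$, and $0$ otherwise.
3. *Unknown defects.* The law may differ from one connection to another, have heavy tails, and reverse the sign of the weight.

Unless otherwise stated, $c$ and $C$ are positive constants depending only on $\sigma$, $d$, $k$ and, where it appears, $r$. In the upper bounds, $3/4$ can be replaced by any number less than $1$ by changing the constants.

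### 2.2. Two Numbers Attached to a Function

Let $f\in C^k(Q)$ and $0<\varepsilon\le\varepsilon_0=1/(8k+8)$.

DEFINITION. *The resolution $h=h(f,\varepsilon)$ is the largest power of two $h\le\varepsilon$ such that*
$$|\partial^\alpha f(x)-\partial^\alpha f(y)|\le\varepsilon\qquad\text{for } |\alpha|\le k,\quad x,y\in Q,\quad |x-y|_\infty\le h .$$
*The complexity $B=B(f,\varepsilon)$ is the least size of a Boolean circuit computing, in binary notation, a function $g$ on the grid $Q\cap h\mathbf Z^d$ such that*
$$|\Delta_h^\alpha(g-f)|\le\varepsilon h^{|\alpha|}\qquad\text{for }|\alpha|\le k,$$
*wherever these finite differences of step $h$ are defined.*

Circuits are made of NOT gates and of AND and OR gates with two inputs. Their size is their number of vertices. For $k=0$, the number $B$ is the cost of computing the values of $f$ within $\varepsilon$, a notion which goes back to Ofman (1963). Neither $h$ nor $B$ refers to neurons or to noise.

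## 3. APPROXIMATION OF A GIVEN FUNCTION AND ITS DERIVATIVES

### 3.1. The General Case

THEOREM 1. *Let $\|f\|_k\le1$ and $0<\varepsilon\le\varepsilon_0$, and put $h=h(f,\varepsilon)$, $B=B(f,\varepsilon)$. There is a network of size at most*
$$C\left(h^{-2}+B\log^4(B/h)\right)$$
*which robustly approaches $f$ within $C\varepsilon$ in $C^k$.*

For instance, if the derivatives of order at most $k$ are $1$-Lipschitz, then $h\ge\varepsilon/2$. The analog part of the network then costs $O(\varepsilon^{-2})$, which is already the cost of producing the constant $1$.

### 3.2. The Case of Gaussian Noise

Both terms have a counterpart in the lower bound.

THEOREM 2. *Let $\|f\|_k=1$ and $0<\varepsilon\le\varepsilon_0/4$. Suppose that a network of size at most $W$, where $W\ge2$, and of depth $L$ approaches $f$ within $\varepsilon$ in $C^k$ under Gaussian noise. Then*
$$h(f,4\varepsilon)^{-2}\le CW\qquad\text{and}\qquad B(f,4\varepsilon)\le C\,L\,W\log^C W .$$

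Notes.

(a) No bound on the weights is assumed.

(b) The proof of Theorem 1 accepts any suitable circuit in place of the smallest one. The depth of the network is at most a constant times that of the circuit, plus a power of $\log(B/h)$. For polylogarithmic depth, the two theorems thus match up to logarithms in the second term.

(c) Since $L\le W$, the least size of a robust network is always polynomially related to $h^{-2}+B$, up to constant factors in the accuracy. For $k=0$ the factor $L$ can be removed, as we see next.

## 4. CASE OF UNIFORM APPROXIMATION IN HIGH DIMENSION

THEOREM 3. *Let $k=0$, let $f$ be continuous on $Q$ with $\|f\|_0=1$, and let $0<\varepsilon\le1/32$. The following hold with a constant $C$ depending only on $\sigma$.*

*(i) With $h=h(f,\varepsilon)$ and $B=B(f,\varepsilon)$, there is a network of size at most*
$$Cd^{C}\left(h^{-2}+B\log^2(2B)\right)$$
*which robustly approaches $f$ within $4\varepsilon$.*

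*(ii) If a network of size at most $W$, where $W\ge2$, with any depth and any weights, approaches $f$ within $\varepsilon$ under Gaussian noise, then*
$$h(f,4\varepsilon)^{-2}\le CW\qquad\text{and}\qquad B(f,4\varepsilon)\le Cd^2\,W\log^CW .$$

Thus, for every continuous function, the least size of a noisy network is $h^{-2}+B$, up to logarithms in the second term, powers of $d$, and a constant factor in the accuracy.

Notes.

(a) Suppose that $f$ is $1$-Lipschitz for $|\cdot|_\infty$, and is computed within $\varepsilon$ by a noiseless tanh or ReLU network with $P$ weights in $b$-digit arithmetic. Then $B\le Pb^{O(1)}+O(d\log(1/\varepsilon))$. So a robust network of size
$$d^{O(1)}\left(\varepsilon^{-2}+P\,(b\log P)^{O(1)}\right)$$
exists. The product $P\varepsilon^{-2}$ does not appear.

(b) Gaussian noise is, up to these factors, the hardest admissible noise for every function. A network which tolerates it can be replaced by one which tolerates all the others.

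## 5. CONSTRUCTION FROM EXAMPLES

### 5.1. The Formula

Write $r=k_0+\gamma$, with $k_0\ge0$ an integer and $0<\gamma\le1$. Let $H^r$ be the set of functions on $\mathbf R^d$ whose derivatives up to order $k_0$ are bounded by $1$, those of order $k_0$ being $\gamma$-Hölder with constant $1$.

We use the interpolating functions of Deslauriers and Dubuc (1989); see also Daubechies (1992). For every $A$, their tensor products give a compactly supported $\varphi\in C^A(\mathbf R^d)$ with three properties:

- $\varphi(0)=1$, and $\varphi$ vanishes at the other integer points.
- $\varphi(x)$ is a finite rational combination of the functions $\varphi(2x-n)$.
- $\sum_n T(n)\varphi(x-n)=T(x)$ for every polynomial $T$ of degree at most $A$.

Fix $A$ large in terms of $r$ and $d$. Choose a power of two $N_0$ such that $\varphi$ is supported in $[-N_0/4,N_0/4]^d$, and put $\delta_j=2^{-j}/N_0$. Starting from $P_{-1}=0$, define
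$$P_j(x)=P_{j-1}(x)+2^{-jr}\sum_{n\in\mathbf Z^d}a_{j,n}\,\varphi(x/\delta_j-n),\qquad a_{j,n}=\left\lfloor 2^{jr}(f-P_{j-1})(\delta_jn)+\tfrac12\right\rfloor. \tag{1}$$
Rounding successive corrections in this way is in the spirit of Kolmogorov and Tikhomirov (1959).

The integers $a_{j,n}$ are bounded (Lemma 7). Sort them by their value and by the class of $n$ modulo $N_0$. Then $P_j-P_{j-1}$ is a sum of a bounded number of terms
$$\pm\,2^{-jr}\sum_{m\in E}\psi(2^jx+\theta-m). \tag{2}$$
Here $E\subset\mathbf Z^d$, the shift $\theta$ belongs to a fixed finite set, and $\psi(t)=\varphi\big(N_0(t_1-\frac12),\dots,N_0(t_d-\frac12)\big)$ is supported in $[1/4,3/4]^d$.

The network has three parts. An analog chain produces the phases of $2^jx$ by repeated doubling. A digital part reads the cell $m$ from these phases and decides whether $m\in E$. Finally, each term (2) has one analog copy of $\psi$, shared by all its cells.

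The fine levels need less relative precision than the coarse ones, a saving also used by Yao (2026). The main difficulty for the derivatives is that a digital signal is extremely steep where it switches. This steepness must be removed by neurons which are themselves noisy.

### 5.2. The Exact Order of Approximation

THEOREM 4. *Let $r>0$, let $0\le k<r$ be an integer, and put $s=r-k$ and*
$$\varepsilon_W=W^{-\min(s,1)/2}+(W\log W)^{-s/d}.$$
*For all large $W$ the following hold.*

*(i) Every $f\in H^r$ is robustly approached within $C\varepsilon_W$ in $C^k$ by a network of size at most $W$ and depth at most $C\log W$. The network is built through (1) from $O(W\log W)$ values of $f$, and it is the same for all $k<r$.*

*(ii) Some $f\in H^r$ is approached within $c\,\varepsilon_W$ in $C^k$, under Gaussian noise, by no network of size at most $W$.*

Notes.

(a) The construction works in any dimension and needs neither product units nor examples of derivatives. Cardaliaguet and Euvrard (1992, Section 8) asked for such a construction in the absence of noise.

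(b) Without noise, deep tanh networks reach every exponent below $2r/d$ for $k=0$ (Yarotsky & Zhevnerchuk, 2020, Theorem 5.1). By (ii), any fixed amount of Gaussian noise destroys this advantage of depth, however large the weights.

(c) For $k=0$ and integer $r$, the exponent agrees with the one found by Yao (2026) for deletion in ReLU networks. Yao obtains constant depth and follows the dependence on the confidence level, which we do not do.

### 5.3. Application to Implicit Functions

Let $Q=K_x\times K_y$ with $K_y\subset\mathbf R^p$, and let $f:Q\to\mathbf R^p$ have components in $H^r$, with $r>1$. Suppose that $\partial f/\partial y$ is everywhere regular. Suppose also that, for each $x$, the equation $f(x,y)=0$ has exactly one solution $y_f(x)$, interior to $K_y$.

Cardaliaguet and Euvrard (1992, Theorem 7, Lemmas 2 and 3) proved that these conditions are open in $C^1$, and that $|y-y_f(x)|\le C_f|f(x,y)|$. Apply Theorem 4 to each component, with $k=0$ and $k=1$. For large $W$, with probability at least $3/4$, the noisy model $F$ then defines a unique smooth command $y_F$, and
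$$\sup|y_F-y_f|=O\left(W^{-1/2}+(W\log W)^{-r/d}\right).$$
Their approach to control therefore remains valid when every weight of the model is noisy.

## 6. CONCLUSION

A network with noisy weights pays separately for resolution and for computation. The first cost is $h^{-2}$. The second is essentially that of a Boolean circuit. The same budget yields the derivatives, although most of the network then works with switching signals.

Some questions remain. We do not know whether the factor $L$ in Theorem 2 can be removed for $k\ge1$. Our constants are large, and we have made no attempt to keep the weights small or to find the best dependence on $\sigma$. We also do not know whether Theorem 4 holds at bounded depth.

## APPENDIX

### A.1. Analog Components

A *scheme* is defined like a network, with three differences. Multiple connections are allowed. Hidden neurons may be linear. Each connection has a *thickness* $K_e\ge1$, and its multiplier has variance at most $1/K_e$. The multipliers are still independent with mean $1$, and our statements hold for all such laws. The *cost* is $\sum K_e$.

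A *signal* is the state of a neuron as a function of $x$; a complex signal is a pair of signals. Each component below has a failure event which depends only on its multipliers. Outside that event it works for all its inputs at once, so components can be combined by a union bound.

The first lemma averages copies of a connection, as in Manita et al. (2022).

LEMMA 1. *Suppose that a scheme of cost $S$ satisfies $\|F-f\|_k\le\varepsilon$ with probability at least $0.9$. Then a network of size at most $CS$, and at most twice as deep, robustly approaches $f$ within $2\varepsilon$ in $C^k$. Here $C$ depends only on $\sigma$.*

*Proof.* Replace each connection $e$ by $m=\lceil(1+\sigma^2)^2K_e\rceil$ paths of length two through new neurons, with weights $\tau$ and $w_e/(m\tau)$. Replace each hidden linear neuron by $\tau^{-1}\tanh(\tau V)$, absorbing the two factors in the adjacent weights.

The function $\tau^{-1}\tanh(\tau V)$ extends smoothly to $\tau=0$, with value $V$. So the output is a smooth function of $\tau$, of $x$ and of the multipliers. At $\tau=0$ it is the output of the scheme with multipliers $m^{-1}\sum_{l\le m}\zeta_l\zeta'_l$. These are independent, with mean $1$ and variance at most $1/K_e$.

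By Chebyshev's inequality, with probability at least $0.9$ all the multipliers lie in a compact set which does not depend on their laws. On this set the convergence in $C^k$ as $\tau\to0$ is uniform. Take $\tau$ small. ∎

LEMMA 2. *For all $n$ and $k$ there is an $A$ with the following property. If $\Phi\in C^A(\mathbf R^n)$ and $\eta,q\in(0,1]$, then a scheme of depth two and cost at most $C_\Phi/(q\eta^2)$ approaches $\Phi$ within $\eta$ in $C^k([-3,3]^n)$, with failure probability at most $q$.*

We call this scheme a *gate* for $\Phi$.

*Proof.* Put $A_0=2n+k+5$, $A=A_0+n+1$, and $\langle\omega\rangle=1+|\omega|_1$ for $\omega\in\mathbf Z^n$. Let $\mathcal B$ be the Banach space of $2\pi$-periodic functions with norm $\sum\langle\omega\rangle^{A_0}|\hat g(\omega)|$. The periodic $C^A$ functions embed continuously in $\mathcal B$. Let $\chi$ be a smooth cutoff, equal to $1$ on $[-3,3]^n$ and supported in $(-\pi,\pi)^n$. Products with $\chi$ are extended periodically.

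The bell-shaped function $b(t)=\tanh(t+1)-\tanh(t-1)$ has Fourier transform $\hat b(\xi)=2\pi\sin\xi/\sinh(\pi\xi/2)$. Computing Fourier coefficients gives
$$\Pi(t):=\frac{2\pi}{M\hat b(1)}\sum_{l\in\mathbf Z}e^{2\pi \mathrm il/M}\,b\Big(t-\frac{2\pi l}M\Big)=\sum_{\nu\equiv1\bmod M}\frac{\hat b(\nu)}{\hat b(1)}e^{\mathrm i\nu t}.$$
Since $\langle\nu\omega\rangle\le|\nu|\langle\omega\rangle$ for $\nu\ne0$, we can fix the integer $M$ so large that
$$\|\Pi(\omega\cdot y)-e^{\mathrm i\omega\cdot y}\|_{\mathcal B}\le\tfrac14\langle\omega\rangle^{A_0}\quad\text{for all }\omega.$$

Let $R_\omega(y)$ be the part of the first series for $\Pi(\omega\cdot y)$ with $|l|>M'\langle\omega\rangle$. The function $b$ and its derivatives decay exponentially. So for a large constant $M'$ we have $\|\chi R_\omega\|_{\mathcal B}\le1/4$ for all $\omega$.

The operator $U:e^{\mathrm i\omega\cdot y}\mapsto\Pi(\omega\cdot y)-\chi R_\omega$ therefore satisfies $\|U-I\|\le1/2$ on $\mathcal B$, and is invertible. Write $\chi\Phi=Ug$ and take real parts. On $[-3,3]^n$, this expresses $\Phi$ as a sum of groups of neurons indexed by $\omega$. The group $\omega$ has at most $C\langle\omega\rangle$ neurons. Their inner weights and biases are at most $C\langle\omega\rangle$, and their outer weights at most $C\langle\omega\rangle^{-A_0}$.

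Put $\beta_\omega=\eta\langle\omega\rangle^{n+2}$. Keep the groups with $\beta_\omega\le1$, and give their connections the thickness
$$\frac{\langle\omega\rangle^{n+2}}{q\beta_\omega^2}=\frac{\langle\omega\rangle^{-n-2}}{q\eta^2}.$$
The cost is at most $C/(q\eta^2)$. By Chebyshev's inequality, all the multipliers satisfy $|\zeta_e-1|\le\beta_\omega$, except with probability $Cq\sum\langle\omega\rangle^{-n-1}\le Cq$. Each group, whether kept or omitted, then causes an error in $C^k$ of at most
$$C\beta_\omega\langle\omega\rangle^{k+2-A_0}=C\eta\langle\omega\rangle^{-n-1}.$$
Sum over $\omega$, and divide $\eta$ and $q$ by a constant. ∎

We say that a signal $y$ has *steepness* $M\ge1$ if $|\partial^\alpha y|\le M^{|\alpha|}$ for $1\le|\alpha|\le k$.

LEMMA 3. *Let $0<\eta\le c2^{-J}$ and $\eta_j=(j+1)^2\eta$. There is a scheme with one input $x\in[1/2,1]$, cost $C/(q\eta^2)$, depth $O(J+1)$ and failure probability at most $q$, which produces complex signals*
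$$u_j=\exp(\lambda_j+\mathrm i\pi2^jX_j),\qquad 0\le j\le J.$$
*The functions $\lambda_j$ and $X_j$ are real and, with $X_{-1}(x)=x$,*
$$|\lambda_j^{(l)}|+2^j|(X_j-X_{j-1})^{(l)}|\le C\eta_j2^{jl}\qquad(0\le l\le k). \tag{3}$$
*Moreover $u_j$ has steepness $C2^j$, and*
$$|X_j-x|\le C\eta\le\tfrac1{10},\qquad |X_j^{(l)}|\le2\cdot2^{j(l-1)}\ \ (1\le l\le k),\qquad |u_p-e^{\mathrm i\pi2^pX_j}|\le\tfrac1{10}\ \ (p\le j). \tag{4}$$
*The constants depend only on $k$.*

*Proof.* Produce $u_0$ by gates for $e^{\mathrm i\pi x}$. Produce $u_j$ from $u_{j-1}$ by gates for a smooth function equal to $(u/|u|)^2$ on the annulus $1/2\le|u|\le2$. At step $j$ use accuracy $\eta_j$ and failure probability $q/(2(j+1)^2)$. The costs $C/(q\eta^2(j+1)^2)$ are summable.

Suppose that (3) holds up to $j-1$. Since $\sum_{p\le J}\eta_p\le8c$, summation gives (4) and the steepness bound up to $j-1$. For small $c$, the constant in the steepness bound does not depend on the one in (3). Now
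$$u_j=e^{\mathrm i\pi2^jX_{j-1}}\big(1+\mathcal E(u_{j-1})\big),$$
where $\mathcal E$ has norm at most $C\eta_j$ in $C^k$ of the annulus. Define $\lambda_j+\mathrm i\pi2^j(X_j-X_{j-1})$ as the principal logarithm of the last factor. The chain rule gives (3) at step $j$. The step $j=0$ is the same, with $x$ in place of $u_{j-1}$. ∎

### A.2. Digital Components

A number in $[-1,1]$ is *true* if it is at least $0.99$, *false* if it is at most $-0.99$, and *decided* in either case.

A *threshold neuron* with margin $\kappa\le1$ has nominal state $\tanh(G\ell(y))$. Its gain $G$ is at least $6/\kappa$, and equals $6/\kappa$ unless we say otherwise. Its inputs lie in $[-2,2]$. The coefficients of the affine form $\ell$, constant term included, satisfy $\sum|a_e|\le20$.

The neuron is *sound* if $\sum|a_e||\zeta_e-1|\le\kappa/4$. A sound neuron is true where $\ell\ge\kappa$ and false where $\ell\le-\kappa$. In both cases its potential has modulus at least $G\kappa/2$. By Markov's inequality for the square of this sum, thickness $6400/(q\kappa^2)$ makes the neuron sound with probability at least $1-q$, whatever the gain.

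Negation is a change of sign. The forms $y+y'-1$ and $y+y'+1$, with margin $1/2$, give AND and OR. One false input makes AND false, whatever the other input in $[-1,1]$, and dually for OR. We use two consequences.

- The *selector* $(\beta\wedge y)\vee(\neg\beta\wedge y')$ is correct whenever $\beta$ and the selected input are decided.
- Given signals $s_1,\dots,s_d$ and $0<\kappa<\kappa'\le1$, there is a *window* which is true where all $|s_i|\ge\kappa'$, and false where some $|s_i|\le\kappa$. It compares $\pm s_i$ with $(\kappa+\kappa')/2$, with margin $(\kappa'-\kappa)/2$, and combines the results by OR and AND.

LEMMA 4. *In the situation of Lemma 3, fix $j$ and a real $\theta$. Put $t=2^jX_j+\theta$ and $s=\operatorname{Im}(e^{\mathrm i\pi\theta}u_j)=|u_j|\sin\pi t$. For $\kappa\le1/2$, there are $O(j+1)$ threshold neurons with margin at least $\kappa$ which, if sound, give the binary digits $\beta_0,\dots,\beta_j$ of $\lfloor t\rfloor\bmod2^{j+1}$ wherever $|s|\ge\kappa$.*

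*Proof.* We read the digits as in the phase estimation of Kitaev (1995). The sign of $s$ gives $\beta_0$. For $l\ge1$, by (4), the number $z=e^{\mathrm i\pi2^{-l}\theta}u_{j-l}$ is within $1/10$ of $e^{\mathrm i\pi2^{-l}t}$. Modulo $2$, the number $2^{-l}t$ is within $1/4$ of $\beta_l+\beta_{l-1}/2+1/4$. Hence
$$(-1)^{\beta_l}\operatorname{Re}\left(e^{-\mathrm i\pi(\beta_{l-1}/2+1/4)}z\right)\ge\cos\tfrac\pi4-\tfrac1{10}>\tfrac12 .$$
Use one neuron for each possible value of $\beta_{l-1}$, followed by a selector. ∎

A scheme *computes* a Boolean function if its outputs are decided and correct for all decided inputs. The next lemma is the multiplexing of von Neumann (1956).

LEMMA 5. *A circuit of size $B$ with $n$ outputs is computed, with failure probability at most $q$, by threshold neurons of total cost*
$$CB\log^2(2B/q)+Cn^2q^{-1}\log(2B/q),$$
*where $C$ is absolute. The depth increases by at most one.*

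*Proof.* Replace each AND or OR gate by a bundle of $m=\lceil200\log(2B/q)\rceil$ neurons. Each neuron applies the form of the gate to the means of the two incoming bundles. An input counts as a bundle of one neuron.

If $90\%$ of a bundle is true, its mean is at least $0.79$, and similarly for false. So the margin $1/2$ is respected. A constant thickness makes each neuron sound with probability at least $0.95$, independently. By Hoeffding's inequality, every bundle has $90\%$ of sound neurons, except with probability $Be^{-m/200}\le q/2$. By induction, $90\%$ of every bundle is then correct, for all inputs.

Read each output by one neuron applied to the mean of its bundle, with failure probability $q/(2n)$. ∎

The next lemma combines the method of Shannon (1949) with a code. Pippenger (1985) obtained the same order for noisy gates with a constant error probability at each input. We need all inputs to be correct at once.

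LEMMA 6. *For large $n$, every Boolean function of $n$ variables is computed by threshold neurons with cost $C2^n/n$, depth $Cn$ and failure probability at most $2^{-n/10}$.*

*Proof.* Let $m$ be the power of two in $(n/200,n/100]$. Split the argument as $(a,b,b')$, where $b$ and $b'$ have $\log_2m$ digits each.

A Hamming ball of radius $3m$ in $\{\pm1\}^{10m}$ has at most $2^{9m}$ points. So the greedy method gives a code with $2^m$ words at mutual distance at least $3m$. For each $(a,b)$, encode by one word the $m$ values of the function obtained as $b'$ varies.

First compute all the $2^m$ Boolean functions of $b$. Then, for each of the $10m$ positions in the code, build a complete binary tree of selectors driven by the digits of $a$. Connect its leaf $a$ to the function of $b$ which gives that position of the word of $(a,b)$.

Give a selector at height $l$ the failure probability $\tau/l^2$, where $\tau=2^{-411}$. The trees cost
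$$10m\cdot\frac{2^n}{m^2}\sum_{l\ge1}C\,l^22^{-l}\le C\,\frac{2^n}n .$$

For a given $a$, a tree is correct for all $b$ if the selectors on the path to $a$ are sound. This fails with probability at most $2\tau$, independently for the different trees. So more than $m$ trees fail with probability at most $2^{10m}(2\tau)^m\le2^{-2n}$. Except with probability $2^{-n}$, at most $m$ trees fail for each $a$.

The vector of outputs of the trees then has scalar product at least $7.9m$ with the correct word, and at most $6.1m$ with any other word. One threshold neuron per word therefore identifies the word. Further AND and OR neurons select the value with index $b'$.

There are at most $Cm^22^m$ neurons outside the trees, each with $O(m)$ inputs, and they can be arranged in depth $O(m)$. Give each the failure probability $2^{-n/2}$. Their total cost is $O(m^32^{0.51n})$ and their total failure probability is $O(m^22^{-0.49n})$. ∎

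### A.3. The Upper Bounds

In the next lemma, $\partial^l$ denotes any derivative of order $l$.

LEMMA 7. *If $f\in H^r$, then $|a_{j,n}|\le C$ and, on $\mathbf R^d$,*
$$|\partial^l(f-P_j)|\le C2^{-j(r-l)}\quad(l\le k_0),\qquad|\partial^{k_0+1}P_j|\le C2^{j(1-\gamma)} .$$

*Proof.* By the first two properties of $\varphi$, we have $P_j=\sum_nP_j(\delta_jn)\varphi(x/\delta_j-n)$. By (1), $|P_j-f|\le2^{-jr}$ on $\delta_j\mathbf Z^d$. Let $T$ be the Taylor polynomial of $f$ of degree $k_0$ at a point $x_0$. By the third property,
$$P_j-T=\sum_n(P_j-T)(\delta_jn)\,\varphi(x/\delta_j-n).$$
A bounded number of terms matter near $x_0$, and their coefficients are $O(2^{-jr})$. Differentiating at $x_0$ gives both estimates. The case $l=0$ bounds $a_{j+1,n}$, and $|a_{0,n}|\le1$. ∎

The *table* of a term (2) of level $j$ is the Boolean function which decides, from $m\bmod2^{j+1}$, whether $m\in E$. Only the points $m=\lfloor2^jX+\theta\rfloor$ with $X\in[0.4,1.1]^d$ matter, and they have distinct residues.

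LEMMA 8. *Let $f\in H^r$ and $0<\eta\le c2^{-J}$. Suppose that the tables of all levels $j\le J$ are computed by threshold neurons with bounded gains, with total cost $S\ge2$, depth at most $L_0$, and total failure probability at most $1/20$. Then there is a scheme of cost $C(\eta^{-2}+S)$ and depth $L_0+C(J+\log S)$ such that, with probability at least $0.9$,*
$$\|F-f\|_k\le C\left(2^{-Js}+\eta\,2^{J\max(1-s,0)}\right)\qquad\text{for all }k<r,\quad s=r-k .$$

*Proof.* All gates and all steepness bounds refer to the order $k_0$. Apply Lemma 3 to each coordinate, with a small constant failure probability. From now on $X_j$ and $u_j$ denote vectors.

Each level uses a bounded number of further components. Each is given the failure probability $q_j=c(j+1)^{-2}$, so that the total stays below $0.1$. Fix a term (2) of level $j$. Put $t=2^jX_j+\theta$, and let $s_1,\dots,s_d$ be the quantities of Lemma 4 for the $d$ coordinates.

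i. *Reading the table.* Lemma 4, followed by the table, gives a signal $b$ which correctly decides whether $\lfloor t\rfloor\in E$ wherever all $|s_i|\ge1/4$.

This part has at most $S'=S+C(j+1)$ connections. Except with probability $q_j$, its multipliers have modulus at most $1+S'/q_j$. Each neuron then multiplies the steepness by at most $CS'^2/q_j$. So $b$ has steepness $2^j\exp(2^n)$ for some integer $1\le n\le C\log(S'/q_j)$.

ii. *Removing the steepness.* If a potential $V$ has steepness $M$, the chain rule shows that $\tanh V$ has steepness $CM$, and that
$$|\partial^\alpha\tanh V|\le Ce^{-|V|}M^{k_0}\qquad(1\le|\alpha|\le k_0). \tag{5}$$

Let $U_l$ be the set where all $|s_i|\ge\frac14+\frac1{4l}$, so that $U_1\subset U_2\subset\cdots$. Let $\chi_l$ be a window which is true on $U_l$ and false outside $U_{l+1}$. When sound, it has steepness $Cl^22^j$. Put $b_{n+1}=b$. For $l=n,\dots,1$, use two threshold neurons with margin $1/2$ and nominal formula
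$$b_l=\tanh\Big(G_l\big(\tanh(G_lb_{l+1})+\chi_l-1\big)\Big),\qquad G_l=C_2(j+1)2^l .$$

We claim that, if all these neurons are sound, then $b_l$ is decided and agrees with $b$ on $U_l$, and that it has steepness $M_l=C_1G_ll^22^j$ on all of $Q$. The first assertion is immediate by descending induction. For the second, put $M_{n+1}=2^j\exp(2^n)$ and distinguish two cases.

- On $U_{l+1}$, the signal $b_{l+1}$ is decided, so the inner potential has modulus at least $G_l/4$.
- Outside $U_{l+1}$, the window is false, so the outer potential has modulus at least $G_l/4$.

By (5), the derivatives of the saturated neuron are in either case at most
$$Ce^{-G_l/4}\left(CG_l^2(M_{l+1}+l^22^j)\right)^{k_0}. \tag{6}$$
If (6) is at most $1$, the claim follows directly in the second case. In the first case it follows from the chain rule for the outer neuron, with a constant $C_1$ independent of $C_2$. The logarithm of the bracket in (6) is at most $C(j+2^l+\log C_2)$. So a large $C_2$ makes (6) at most $1$, for all $j$ and $l$.

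In particular, $b_1$ is correct on $U_1$ and has steepness $C(j+1)2^j$, whatever the depth of the table.

iii. *Producing the term.* Let $\rho:\mathbf R\to[0,1]$ be smooth, equal to $0$ below $-1/2$ and to $1$ above $1/2$. Let $\Psi$ be a $C^A$ function on $\mathbf C^d$ which equals $\sum_{m\in\mathbf Z^d}\psi(\pi^{-1}\arg u+\theta-m)$ when all the coordinates of $u$ have modulus in $[1/2,2]$.

Then $\Psi(u_j)=\psi(t-\lfloor t\rfloor)$. Where this is not zero, all $|s_i|\ge0.9\sin(\pi/4)>1/2$, so $x\in U_1$. Hence, on all of $Q$,
$$\rho(b_1)\Psi(u_j)=\sum_{m\in E}\psi(2^jX_j+\theta-m).$$

Use a gate of accuracy $\eta_j$ for $\rho(b)\Psi(u)$. Send its output connections, scaled by $\pm2^{-jr}$, directly to the output neuron of the scheme. By the chain rule, all these gates together cause an error in $C^k$ of at most
$$C\sum_j2^{-jr}\eta_j\big((j+1)2^j\big)^k\le C\eta .$$
They cost $\sum_j C/(q_j\eta_j^2)\le C\eta^{-2}$. Apart from the tables, steps i and ii cost a polynomial in $J$ and $\log S$, which is at most $C(\eta^{-2}+S)$.

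iv. *The displacement of the argument.* So far, $F$ is within $C\eta$ of $\sum_j(P_j-P_{j-1})\circ X_j$. With $R_p=P_J-P_{p-1}$, summation by parts gives
$$\sum_{j=0}^J(P_j-P_{j-1})\circ X_j-P_J=\sum_{p=0}^J\left(R_p\circ X_p-R_p\circ X_{p-1}\right). \tag{7}$$
Put $\Theta=2^{J\max(1-s,0)}$. Lemma 7 gives
$$|\partial^lR_p|\le C\Theta\,2^{-p(k+1-l)}\qquad(l\le k+1).$$

The $p$-th term on the right of (7) is
$$\int_0^1(\nabla R_p\circ Y_\tau)\cdot(X_p-X_{p-1})\,d\tau,\qquad Y_\tau=X_{p-1}+\tau(X_p-X_{p-1}).$$
By (4) and the chain rule, a derivative of order $l\le k$ of the first factor is at most
$$C\sum_{a\le l}\Theta\,2^{-p(k-a)}\,2^{p(l-a)}\le C\Theta\,2^{p(l-k)}.$$
By (3), a derivative of order $l'$ of the second factor is at most $C\eta_p2^{p(l'-1)}$. So this term has norm at most $C\Theta\eta_p2^{-p}$ in $C^k$, and (7) has norm at most $C\Theta\eta$.

Finally, $\|P_J-f\|_k\le C2^{-Js}$ by Lemma 7. ∎

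*Proof of Theorem 1.* Write $h=2^{-J}$, and let $g$ be the function computed by the circuit. Since $\varepsilon\ge h$, we may truncate $g$ to $O(J)$ digits, at the price of replacing $\varepsilon$ by $2\varepsilon$ in its defining inequalities.

i. *A smooth substitute for $f$.* For $z\in h\mathbf Z^d$, let $T_z$ be the polynomial of degree at most $k$ in each variable which interpolates $g$ on a block of $(k+1)^d$ grid points of $Q$ nearest to $z$. Let $\beta$ be a tensor product cardinal B-spline of class $C^{k+1}$; its integer translates sum to $1$. On $Q$, put
$$f^*(x)=\sum_z\beta\big((x-z)/h\big)\,T_z(x).$$
The map $g\mapsto f^*$ is linear and local, and it reproduces polynomials of degree $k$.

Fix $x_0\in Q$, and let $T$ be the Taylor polynomial of $f$ of degree $k$ at $x_0$. Take a box of grid points of $Q$, within distance $O(h)$ of $x_0$, containing all the points used near $x_0$. On this box, the definitions of $h$ and $g$ give
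$$|\Delta_h^\alpha(g-T)|\le C\varepsilon h^{|\alpha|}\qquad(|\alpha|\le k).$$
Expand $g-T$ on the box by Newton's interpolation formula. The terms with $|\alpha|<k$ form a polynomial $T'$ whose value and derivatives at $x_0$ are $O(\varepsilon)$. The other terms are $O(\varepsilon h^k)$ on the box. Hence
$$|\partial^l(f^*-T-T')(x_0)|\le C\varepsilon h^{k-l}\qquad(l\le k+1).$$
It follows that $\|f^*-f\|_k\le C\varepsilon$ and $\|f^*\|_{k+1}\le C\varepsilon/h$.

Extend $f^*$ across each face in turn by the reflection of Hestenes (1941). In the coordinate normal to the face, this reads
$$f^*(-t)=\sum_{p=1}^{k+2}c_pf^*(pt),\qquad\text{where }\sum_pc_p(-p)^l=1\text{ for }0\le l\le k+1.$$
Then multiply by a fixed $C^{k+1}$ piecewise polynomial cutoff with rational data, equal to $1$ on $Q$. Now $f^*/\Lambda\in H^{k+1}$ for some power of two $\Lambda$ with $1\le\Lambda\le C\varepsilon/h$. A value of $f^*$ at a dyadic point is obtained from a bounded number of values of $g$ by a bounded number of rational operations.

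ii. *The tables.* Apply (1) to $f^*/\Lambda$, with $r=k+1$. Consider a box of $w^d$ consecutive points of $\delta_j\mathbf Z^d$, where $w$ is a large constant. The $a_{j,n}$ and the values of $P_j$ on this box are determined by the values of $f^*$ there and by those of $P_{j-1}$ on a box of $w^d$ points of $\delta_{j-1}\mathbf Z^d$. The positions of all these boxes depend only on $j$ and $n$.

So each table is computed, in exact rational arithmetic, by $O(J)$ parallel copies of the circuit for $g$ and $O(J^C)$ further gates. There are $O(J)$ tables. Apply Lemma 5 to each, with $q=c/J$. Their total cost is
$$S\le C\left(B\log^4(B/h)+h^{-2}\right).$$

iii. *Conclusion.* Apply Lemma 8 with $s=1$ and $\eta=ch$, and multiply the output weights by $\Lambda$. The error with respect to $f^*$ is at most $C\Lambda h\le C\varepsilon$. Lemma 1 ends the proof. ∎

*Proof of Theorem 3 (i).* Here the constants do not depend on $d$. We use diagonal shifts, a device going back to Kolmogorov (1957) and used for noiseless networks by Nagler (2026).

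Write $h=2^{-J}$ and $\eta=ch/d$. Apply Lemma 3 to each coordinate, with $q=c/d$. Then $|X_J-x|_\infty\le h$.

For $p=0,\dots,d$, use the shift $\theta=p/(d+1)$ in every coordinate. Let $t_{p,i}$ and $s_{p,i}$ be the quantities of Lemma 4 at level $J$, and put $\kappa=1/(4d+4)$. For each $i$, at most one $p$ puts $t_{p,i}$ at distance less than $1/(2d+2)$ from $\mathbf Z$. So for each $x$ there is an index $p^*$ with $|s_{p^*,i}|\ge0.9/(d+1)\ge3\kappa$ for all $i$.

For each $p$, Lemma 4 gives the residues of $m_i=\lfloor t_{p,i}\rfloor$ wherever all $|s_{p,i}|\ge\kappa$. The grid point $z$ of $Q$ nearest to $hm$ satisfies $|z-x|_\infty\le2h$. Hence $|g(z)-f(x)|\le3\varepsilon$.

From the residues, a circuit of size $B+(dJ)^C$ computes signs $\beta_0,\dots,\beta_n$, with $n=O(\log(1/\eta))$, such that $\sum2^{-l}\beta_l$ is within $\eta$ of $g(z)$. Implement it by Lemma 5 with $q=c/d$. Give its output neurons the gain $C\log(1/\eta)$, so that they are within $\eta$ of the $\beta_l$.

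Form the sum in a linear neuron $a_p$, giving the $l$-th connection the thickness $1+Cd^22^{-l}\eta^{-2}$. By Markov's inequality, $\sum2^{-l}|\zeta_l-1|\le\eta$, except with probability $c/d$. Then $|a_p|\le2+\eta$ everywhere, and
$$|a_p-f|\le3\varepsilon+4\eta\qquad\text{wherever all }|s_{p,i}|\ge\kappa. \tag{8}$$

Let $\chi_p$ be a window for the $s_{p,i}$, with thresholds $\kappa$ and $3\kappa$. With $\rho$ as in Lemma 8 and $F_{-1}=0$, compute successively
$$F_p=\rho(\chi_p)\,a_p+\big(1-\rho(\chi_p)\big)F_{p-1}$$
by gates in three variables, of accuracy $\eta$. All their arguments stay in $[-3,3]$.

At the step $p^*$ we have $\rho(\chi_{p^*})=1$. At every step with $\rho(\chi_p)\ne0$, the estimate (8) applies. So $|F_d-f|\le3\varepsilon+(d+5)\eta\le3.5\,\varepsilon$.

Give each digit reader, window and gate the failure probability $c/d$. The total cost is as stated. Apply the proof of Lemma 1, with $\tau$ so small that it adds at most $\varepsilon/2$ to the error. ∎

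*Proof of Theorem 4 (i).* Let $K=c'W$ and $\eta=cK^{-1/2}$. Let $J$ be the largest integer with
$$2^J\le\min\left(K^{1/2},(K\log K)^{1/d}\right).$$
Regard a table of level $j$ as a function of $d(j+1)+n_0$ variables, and apply Lemma 6. For a large constant $n_0$, the total failure probability is at most $1/20$. Since $J\ge c\log K$, the total cost is
$$S\le C\sum_{j\le J}\frac{2^{jd}}{j+1}\le CK .$$
Lemmas 8 and 1 give a network of size $CK$, depth $C\log W$ and error $C\varepsilon_W$. Choose $c'$ so that $CK\le W$. The tables depend only on the values of $f$ at the $O(2^{Jd})$ points of $\delta_J\mathbf Z^d$ in a fixed neighbourhood of $Q$. ∎

### A.4. The Lower Bounds

From now on the noise is Gaussian. The number $W$ is an upper bound for the size, so we may suppose it larger than any given constant.

For $|\lambda-1|\le1/2$, the relative entropy of $N(\lambda,\lambda^2\sigma^2)$ with respect to $N(1,\sigma^2)$ is at most $C(\lambda-1)^2$. Pinsker's inequality then gives the following fact.

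(∗) *If at most $W$ weights are multiplied by factors within $\tau\le1/2$ of $1$, the joint law of the noisy weights changes by at most $C\tau\sqrt W$ in total variation.*

The constants in (∗) and in the next three lemmas do not depend on $d$.

LEMMA 9. *If a network of size at most $W$ approaches $f$ within $\varepsilon$ in $C^k$, then $\|f\|_k\le C\varepsilon\sqrt W$, and*
$$|\partial^\alpha f(x)-\partial^\alpha f(y)|\le4\varepsilon\qquad\text{for }|\alpha|\le k,\quad x,y\in Q,\quad|x-y|_\infty\le c/\sqrt W .$$

*Proof.* Condition on all the multipliers except those entering the output. Then $\partial^\alpha F(x)$ is Gaussian, with some mean $a$. By the Cauchy–Schwarz inequality, its standard deviation is at least $\sigma|a|/\sqrt W$.

For some value of the conditioning, this variable lies within $\varepsilon$ of $\partial^\alpha f(x)$ with probability at least $3/4$. Then $|a-\partial^\alpha f(x)|\le\varepsilon$, and the standard deviation is at most $2\varepsilon$. This proves the first assertion.

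For the second, let $\lambda$ be the diagonal map with entries $y_i/x_i$. The function $F\circ\lambda$ is obtained by rescaling the weights which leave the inputs. By (∗), for small $c$, it is within $\varepsilon$ of $f$ in $C^k$ with probability at least $1/2$. So for some draw both $F$ and $F\circ\lambda$ are within $\varepsilon$ of $f$. Hence
$$|\lambda^\alpha\partial^\alpha f(y)-\partial^\alpha f(x)|\le(1+\lambda^\alpha)\varepsilon\le3\varepsilon .$$
By the first assertion, $|\lambda^\alpha-1|\,\|f\|_k\le\varepsilon$ for small $c$. ∎

We now show that very large or very small weights bring nothing. The reason is that noise prevents cancellation, so the order of magnitude of each state hardly depends on $x$.

Remove the connections of weight zero and, repeatedly, the neurons without inputs. Put $\mu_v=1$ at the sources. At a neuron $v$, define
$$\nu_v=\max_{e\text{ entering }v}|w_e|\mu_e,\qquad\mu_v=\min(1,\nu_v),\qquad c_e=w_e\mu_e/\nu_v ,$$
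where $\mu_e$ refers to the origin of $e$. Thus $\max|c_e|=1$ at each neuron. In the normalized variables $z_v=V_v/\nu_v$ and $Y_v=y_v/\mu_v$, the network reads
$$z_v=\sum_ec_e\zeta_eY_e,\qquad Y_v=T_{\nu_v}(z_v),\qquad T_\nu(z)=\frac{\tanh\nu z}{\min(1,\nu)} . \tag{9}$$

Fix $a\ge2$, and put $R=W^a$, $\Lambda=2WR$, $M=\Lambda^{L+1}$ and $H=M^{10}$, where $L$ is the depth. For a given draw, call $x\in Q$ *regular* if all $|\zeta_e|\le R$ and if, at every neuron,
$$|z_v|\ge R^{-1}\max_e|c_eY_e|.$$
Given the preceding neurons, $z_v$ is Gaussian with standard deviation at least $\sigma\max|c_eY_e|$. So each $x$ is regular with probability at least $1-CW/R$.

LEMMA 10. *Let $x$ be regular, with $|F(x)|\le2$. Evaluate (9) with the following alterations: each $\nu_v$ is replaced by the nearest point $\nu'_v$ of $[1/H,H]$; each $c_e\zeta_e$ is changed by at most $R/H$; and an error of at most $1/H$ is added to each $z_v$ and each hidden $Y_v$. Then the altered output $\nu'_{\rm out}z'_{\rm out}$ is within $1/R$ of $F(x)$.*

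*Proof.* We have $\tanh|z|\le|T_\nu(z)|\le\max(1,|z|)$. By induction, at depth $l$ the numbers $|z_v|$ and $|Y_v|$ lie between $\Lambda^{-l-1}$ and $\Lambda^{l+1}$. So they all lie in $[1/M,M]$.

Let $\rho_l\le1/2$ bound the relative errors up to depth $l$. At the next depth, regularity gives
$$|z'_v-z_v|\le\left(WR^2\rho_l+3WRM^2/H\right)|z_v| .$$
The function $T_\nu$ is odd, and increasing and concave on $[0,\infty)$. So it does not increase a relative error smaller than $1$.

For $1/(2M)\le|z|\le2M$ we have $|T_{\nu'}(z)-T_\nu(z)|\le8M^2/H$. This follows from $1-\tanh t\le1/t$ when $\nu>H$, and from $|\tanh t-t|\le t^2$ when $\nu<1/H$.

We may therefore take $\rho_0=0$ and $\rho_{l+1}=\Lambda^2\rho_l+12M^3/H$. All the relative errors are then at most $12M^5/H\le M^{-4}$.

Since $|F(x)|\le2$, we have $\nu_{\rm out}\le2M<H$. If $\nu_{\rm out}\ge1/H$, the final error is at most $2M^{-4}$. Otherwise it is at most $3M/H$. ∎

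LEMMA 11. *For every network of size at most $W$ there is another one, of size at most $W$, whose weights are floating-point numbers with $O_a(\log W)$ digits in the mantissa and in the exponent. Its output $F'$ can be coupled with $F$ so that, for every $x\in Q$,*
$$P\left(|F(x)|\le2\text{ and }|F'(x)-F(x)|>W^{-a}\right)\le C/W .$$

*Proof.* Put $c'_e=c_e$ if $|c_e|\ge1/H$, and $c'_e=\operatorname{sign}(c_e)/H$ otherwise. Put $\mu'_v=\min(1,\nu'_v)$ at the neurons and $\mu'_v=1$ at the sources.

With the same multipliers, the network with weights $w'_e=c'_e\nu'_v/\mu'_e$ performs an altered evaluation in the sense of Lemma 10 at every regular point. The moduli of its weights lie in $[H^{-2},H^2]$. Since $L\le W$, we have $\log H=O_a(W\log W)$, so the exponents have $O_a(\log W)$ digits.

Round these weights to relative precision $W^{-2}$. By (∗), this changes the law by at most $C/W$ in total variation. ∎

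*Proof of Theorem 2.* By Lemma 9, $\varepsilon\ge c/\sqrt W$ and $h=h(f,4\varepsilon)\ge c/\sqrt W$. This is the first inequality.

The grid of step $h$ has at most $CW^{d/2}$ points. Take $a=d+k+3$. There is then a draw for which $\|F-f\|_k\le\varepsilon$ and all the grid points are regular. Fix this draw.

An altered evaluation as in Lemma 10 can be carried out with numbers of $n=O(\log H)=O(L\log W)$ digits. It needs $O(W)$ arithmetic operations and evaluations of $\tanh$. Each of these has a circuit of size $O(n\log^Cn)$ (Brent, 1976; Pippenger & Fischer, 1979).

The result $g$ satisfies $|g-F|\le2/R\le2^{-k}\varepsilon h^k$ on the grid. Also $|\Delta_h^\alpha(F-f)|\le\varepsilon h^{|\alpha|}$. Hence $|\Delta_h^\alpha(g-f)|\le2\varepsilon h^{|\alpha|}$ for $|\alpha|\le k$, which gives the second inequality. ∎

*Proof of Theorem 3 (ii).* Lemma 9 again gives the first inequality, and $\varepsilon\ge c/\sqrt W$. For the second, we show that the noise absorbs the rounding errors at each neuron, so that they do not accumulate with the depth.

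Take the network $F'$ of Lemma 11, with $a=2$, and fix a grid point $x$. Consider the following randomized procedure. Draw Gaussian multipliers and round them to within $W^{-10}$. Then evaluate $F'(x)$ in floating-point arithmetic, with relative precision $W^{-20}$ and exponents of $C\log W$ digits. In case of overflow or underflow, return $0$. Once the rounded multipliers are fixed, this is a circuit with $O(W\log^CW)$ gates.

Let $\tilde y_v$ be the computed states. Let $\tilde V_v=\sum w'_e\zeta_e\tilde y_e$ be the exact sum, formed with the unrounded multipliers. We couple the procedure with a true run $(V_v,y_v)$ of $F'$, one neuron at a time, so that
$$V_v=\tilde V_v\qquad\text{and}\qquad|\tilde y_v-y_v|\le W^{-4}|y_v| . \tag{10}$$

Suppose that (10) holds before $v$. Apply (∗) to the coefficients $w'_ey_e$ and $w'_e\tilde y_e$. The conditional laws of $V_v$ and $\tilde V_v$ are within $CW^{-3}$ in total variation, so we can make these two variables equal except with that probability.

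Next, except with probability $CW^{-2}$, the incoming multipliers of the procedure have modulus at most $W^2$, and $|\tilde V_v|\ge W^{-2}\max|w'_e\tilde y_e|$. The computed potential then has relative error $O(W^{-7})$ with respect to $\tilde V_v$. The hyperbolic tangent does not increase this error, so (10) holds at $v$.

As long as no exception has occurred, each neuron lowers the smallest modulus of a state by a factor at most $CW^2H^2$. So all the states and potentials have modulus between $\exp(-W^3)$ and $\exp(W^3)$, and the exponents suffice.

The coupling fails with total probability at most $C/W$. By Lemma 11, the procedure therefore returns $f(x)$ within $\varepsilon+CW^{-2}\le2\varepsilon$, with probability at least $2/3$.

The grid has at most $(CW)^{d/2}$ points. Take the median of $Cd\log W$ independent runs. By Hoeffding's inequality, some choice of the rounded multipliers makes this median accurate at every grid point; this is the argument of Adleman (1978). Fixing that choice gives a circuit of size at most $Cd^2W\log^CW$. ∎

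*Proof of Theorem 4 (ii).* Suppose that every $f\in H^r$ is approached within $\varepsilon\le1$ in $C^k$ by a network of size at most $W$. We show that $\varepsilon\ge c\,\varepsilon_W$.

Let $\psi_0$ be smooth and supported in $(-1/2,1/2)^d$, with $\partial_1^k\psi_0=1$ on $[-1/4,1/4]^d$. Cut $Q$ into $n^d$ cubes of side $\delta=1/(2n)$, with centres $x_p$. For a small constant $c_1$ and every choice of signs $\omega_p$, the function
$$f_\omega(x)=c_1\delta^r\sum_p\omega_p\,\psi_0\big((x-x_p)/\delta\big)$$
belongs to $H^r$.

Lemma 9, applied to the constant $1$, gives $\varepsilon\ge cW^{-1/2}$. Applied to $f_\omega$, with $\delta$ a small multiple of $W^{-1/2}$, it gives $4\varepsilon\ge c_1\delta^s\ge cW^{-s/2}$. This accounts for the first term of $\varepsilon_W$.

For the second term, take $a=2r+2$ in Lemma 11. Each network provided by that lemma is described, graph and weights together, by at most $C_3W\log W$ binary digits. Let $n$ be the least integer with $n^d>C_3W\log W+1$, and suppose that $\varepsilon\le c_1\delta^s/2$.

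Let $\Delta^k$ be the $k$-th difference in the first variable, with step $\tau=\delta/(4k+4)$. If $\|F-f_\omega\|_k\le\varepsilon$, then $|F|\le2$ on $Q$ and
$$\omega_p\,\Delta^kF(x_p)\ge(c_1\delta^s-\varepsilon)\tau^k\ge c\,\delta^r>2^kW^{-a}.$$
By Lemma 11, the corresponding $F'$ satisfies, for every $p$,
$$P\left(\omega_p\,\Delta^kF'(x_p)>0\right)\ge\tfrac34-C(k+1)/W>\tfrac12 .$$
So the description of $F'$ determines $\omega$. This is impossible, since there are more choices of signs than descriptions. Hence $\varepsilon>c_1\delta^s/2\ge c\,(W\log W)^{-s/d}$. ∎
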